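# Sharp Logarithmic Limits on Transient Synchronization of Non-identical Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seyboth, Ren and Allgöwer proposed to couple the agents of a distributed output regulator so that they stay together during transients. We prove two sharp limits on this objective for non-identical agents. First, a common reference step is applied to single-input single-output agents, each with exactly one closed right half plane zero, located in $[a,b]$. In the worst case over such groups, keeping the $L_2$ disagreement below $\delta$ costs a regulation energy of $\log(1/\delta)/(aK)+O(1)$, where $K$ is the complete elliptic integral of modulus $a/b$. For identical agents this cost is bounded. Second, $N$ stabilizable agents of bounded order, whose locally optimal poles lie in a fixed compact subset of the open left half plane, are excited one at a time. In units in which the best uncoupled full-information regulators have synchronization cost about $N$, no control law saves more than a constant plus a multiple of the logarithm of the drift energy of the group. An explicit group attains the bound up to an additive constant. The lower bounds cover all stabilizing inputs. The matching upper bounds use linear full-information regulators on any strongly connected graph and do not penalize control effort.

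## I. Introduction

A group of vehicles that changes its set point, or of which one member is pushed off course, should keep its formation while it recovers. Asymptotic regulation does not ensure this. One may be willing to let the whole group deviate from its reference for a while if this keeps the agents together. The subject of this paper is the exchange rate between these two errors when the agents are not identical.

### A. Related Work

Asymptotic synchronization of non-identical linear agents rests on a common internal model [2], and cooperative output regulation extends this idea to external signals [3]. Seyboth, Ren and Allgöwer [1] distinguish global from local external signals and add a coupling between the transient state components of the agents. For identical agents, this coupling assigns the decay rate of the deviation from the group average. For non-identical agents, they prove robust stability and nominal performance, and they expect a significant improvement of the transients without guaranteeing one [1, Theorem 5, Remark 3].

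Later work gives sufficient conditions for performance in heterogeneous groups. Examples are suboptimal $\mathcal H_2$ protocols [4], funnel couplings for agents of relative degree one [5], and input-to-state bounds for static couplings [6]. The lower bounds in [7] are caused by the locality of the feedback. The limits proved here persist under centralized control.

For a single plant, Qiu and Davison [8] showed that the least energy of the step tracking error is $\sum 2/z$, summed over the right half plane zeros; see also [9]. Applied to the common output of a group, this formula settles the case of exact agreement. It gives no information about how the cost grows as a positive tolerance is reduced.

In mean field control, decentralized laws are asymptotically optimal for large populations [10], [12], and the total loss can stay bounded [11]. These results fix the cost weights and rely on solvability conditions. Our second question concerns the regime in which the motion of the average is almost free.

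Our tools come from approximation theory. Blaschke products were used to bound widths of classes of analytic functions in [13], and Zolotarev's rational functions were used to bound singular values of Cauchy and Pick matrices in [14]. Lemma 5 below is a variant of these arguments. Lemma 3 collects classical facts, and Lemma 4 adapts the idea of the two-constants theorem.

### B. Contribution

First, we solve the trade-off for a global reference step up to an additive constant (Theorem 1). For single-input single-output agents with one unstable zero each in $[a,b]$, disagreement $\delta$ costs at most $\kappa\log(1/\delta)+O(1)$, with an explicit $\kappa$. This cost is unavoidable for large groups whose zeros fill the interval with a density bounded below. For an explicit group of each size $N$, we determine the whole curve, uniformly in $N$ and $\delta$.

Second, we bound the benefit of any cooperative reaction to local excitations (Theorem 2). The result covers multivariable agents, minimum phase or not, with or without a penalty on the inputs, and it includes the state synchronization error of [1]. It assumes bounded order and locally optimal poles in a fixed compact set. Under these assumptions, saving a fixed fraction of the uncoupled cost requires a drift of the group that is exponential in $N$.

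Third, we construct a group for which this bound is attained up to an additive constant, over its entire range, by distributed full-information regulators (Theorem 3). To our knowledge, neither trade-off has been determined before.

### C. Outline

Section II fixes notation. Section III states the two problems and the auxiliary results. Global signals are treated in Section IV and local signals in Section V. Section VI contains the conclusion.

## II. Preliminaries

The open right and left half planes are $\mathbb C^+$ and $\mathbb C^-$. The space of real square integrable signals on $[0,\infty)$ is $L_2$, with norm $\|\cdot\|$. We identify $f\in L_2$ with its Laplace transform $\hat f\in\mathcal H_2$. For scalar $f$ and $z>0$,
$$\hat f(z)^2\le \|f\|^2/(2z). \tag{1}$$
The Euclidean norm is $|\cdot|$, the Hilbert–Schmidt norm is $\|\cdot\|_F$, and $I_{kj}$ are the entries of the identity matrix.

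A transfer function is called *stable* if it is real-rational and proper with poles in $\mathbb C^-$. An *all-pass* of degree $m$ is a real-rational function $\Theta(s)=\prod_{l=1}^m (s_l-s)/(\bar s_l+s)$ with $s_l\in\mathbb C^+$. We use the following standard facts [15].

- Multiplication by $\Theta$ is an isometry on $\mathbb R^p$-valued signals, and its range has codimension $pm$.
- Strictly proper stable functions are dense in $\mathcal H_2$.
- If $G\neq0$ is scalar and stable, then the closure of $G\mathcal H_2$ is $\Theta\mathcal H_2$, where $\Theta$ is formed from the zeros of $G$ in $\mathbb C^+$ (Beurling's theorem).

For real $s_l$ we have [8]
$$\|(\Theta-1)/s\|^2=\sum_l 2/s_l. \tag{2}$$
Indeed, $(\Theta-1)/s$ is the sum of the mutually orthogonal functions $-\frac{2}{s+s_l}\prod_{j<l}\frac{s_j-s}{s_j+s}$.

Fix $0<a<b$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $a/b$ and $\sqrt{1-a^2/b^2}$, and put
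$$\kappa=\frac1{aK},\qquad \lambda=\frac{\pi K}{K'} .$$
With the Jacobi functions sn of the first modulus and dn of the second, define
$$\psi(\theta)=a\,\mathrm{sn}(K+iK'\theta/\pi)=\frac{a}{\mathrm{dn}(K'\theta/\pi)},\qquad |\mathrm{Im}\,\theta|<\lambda .$$
This function is analytic, even and $2\pi$-periodic, and it increases from $a$ to $b$ on $[0,\pi]$. The assignment $\psi(\theta)\mapsto\cos\theta$ is the classical conformal map of $\mathbb C^+$ onto the ellipse $\{\cos\theta:|\mathrm{Im}\,\theta|<\lambda\}$, cf. [16, Ch. VI]. Moreover,
$$\psi(it)=a\,\mathrm{sn}\big(K(1-t/\lambda)\big)\sim (1-t/\lambda)/\kappa\qquad\text{as } t\uparrow\lambda . \tag{3}$$
The numbers $\psi\big((2l-1)\pi/(2m)\big)$, $l=1,\dots,m$, are the *Zolotarev points of order $m$*.

The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $a$ and $b$.

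## III. Problem Setup

### A. Agent Models

As in [1], agent $k\in\{1,\dots,N\}$ is described by
$$\dot x_k=A_kx_k+B_ku_k+B_k^gd^g+B_k^\ell d_k^\ell,\qquad e_k=C_kx_k+D_ku_k+D_k^gd^g+D_k^\ell d_k^\ell .$$
The global signal $d^g$ and the local signals $d^\ell_k$ are generated by linear exosystems, and $e_k(t)\in\mathbb R^p$ is the regulation error. Let $(\Pi_k^g,\Gamma_k^g)$ and $(\Pi_k^\ell,\Gamma_k^\ell)$ solve the regulator equations. The transient components
$$\epsilon_k=x_k-\Pi_k^gd^g-\Pi_k^\ell d_k^\ell,\qquad v_k=u_k-\Gamma_k^gd^g-\Gamma_k^\ell d_k^\ell$$
then satisfy
$$\dot\epsilon_k=A_k\epsilon_k+B_kv_k,\qquad e_k=C_k\epsilon_k+D_kv_k. \tag{4}$$
The group average is $\bar e=\frac1N\sum_k e_k$.

A response of (4) is *admissible* if $\epsilon_k,v_k\in L_2$ for all $k$. All regulators constructed in [1] produce admissible responses. If $A_k-B_kF_k$ is Hurwitz, the admissible responses are exactly those with
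$$v_k=-F_k\epsilon_k+q_k,\qquad q_k\in L_2. \tag{5}$$

### B. Information Structure

The lower bounds hold for all admissible responses. The inputs may therefore be computed centrally, nonlinearly and with knowledge of the excitation.

For the upper bounds, we use the full-information setting of [1, Section VI], in which agent $k$ knows $\epsilon_k$ and its external signals. It receives data from its neighbors $\mathcal N_k$ in a directed graph $\mathcal G$. A *distributed regulator* has the form
$$\dot\xi_k=\sum_{j\in\mathcal N_k\cup\{k\}}(A^c_{kj}\xi_j+B^c_{kj}\epsilon_j),\qquad v_k=\sum_{j\in\mathcal N_k\cup\{k\}}(C^c_{kj}\xi_j+D^c_{kj}\epsilon_j), \tag{6}$$
with $\xi_k(0)=0$ and a Hurwitz closed loop. It is *uncoupled* if only the terms $j=k$ occur.

### C. The Trade-off Problems

**Problem 1 (global step).** Let $x_k(0)=0$ and $d_k^\ell=0$ for all $k$, and let $d^g\equiv1$ be a common set point. For $\delta>0$, determine
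$$J(\delta)=\inf\Big\{\|\bar e\|^2:\ \frac1N\sum_k\|e_k-\bar e\|^2<\delta^2\Big\},$$
where the infimum is over admissible responses.

For the second problem, fix input weights $W_k$, which may be zero, and vectors $\epsilon_k^0$. In *experiment $j$*, agent $j$ starts at $\epsilon_j^0$ and all other agents start at zero. This models an impulse or a jump in a local signal. A superscript $j$ marks the signals of experiment $j$.

**Problem 2 (local excitations).** Determine how small the synchronization cost $J_s$ can be for a given drift $J_d$, where
$$J_s=\sum_{j,k}\big(\|e_k^j-\bar e^j\|^2+\|W_kv_k^j\|^2\big),\qquad J_d=N\sum_j\|\bar e^j\|^2 .$$

For linear regulators, $J_s$ and $J_d$ are squared $\mathcal H_2$ norms. With the performance output $o_k=(e_k,W_kv_k)$, they split the total cost as $J_s+J_d=\sum_{j,k}\|o_k^j\|^2$.

The admissible outputs $o_k$ from the initial state $\epsilon_k^0$ form an affine subspace of $L_2$. Let $o_k^*$ be the element of least norm in its closure, and let $\phi_k$ be the $e_k$-component of $o_k^*$. Thus $\phi_k$ is the optimal error of agent $k$ when it acts alone.

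### D. List of Assumptions

**Assumption 1.** All pairs $(A_k,B_k)$ are stabilizable, and the regulator equations are solvable.

**Assumption 2.** The signals $u_k,e_k,d^g,d_k^\ell$ are scalar, the last two are constant, and
$$\dot x_k=A_kx_k+B_ku_k,\qquad e_k=C_kx_k+D_ku_k-d^g-d_k^\ell .$$
The polynomial $\det\begin{bmatrix}A_k-sI&B_k\\C_k&D_k\end{bmatrix}$ has exactly one root $z_k$ in the closed right half plane. This root is simple and lies in $[a,b]$.

**Assumption 3.** For all $k$, $\|o_k^*\|=1$. Moreover, $\phi_k$ is annihilated by $\pi_k(d/dt)$ for a nonzero real polynomial $\pi_k$ of degree at most $n_0$ whose roots lie in a fixed compact set $\mathcal R\subset\mathbb C^-$.

*Assumption 1* is taken from [1] and is in force throughout.

*Assumption 2* is used for Problem 1 and for the extremal group in Problem 2. Under it, the regulator equations have unique solutions.

*Assumption 3* is used for Problem 2. Its first part scales each excitation to unit local cost. If the local linear-quadratic problem is regular, the second part holds whenever the agent has order at most $n_0$ and its LQR poles lie in $\mathcal R$.

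Problem 2 involves only (4), so we may also take $C_k=I$ and $D_k=0$. Then $e_k-\bar e$ is the transient synchronization error defined in [1]. In this case a suitable $\mathcal R$ exists for every compact family of stabilizable pairs and invertible weights, by continuity of the stabilizing Riccati solution. This covers the vehicle and helicopter models of [1].

### E. Attainable Responses

The first lemma is a construction of Youla type. It shows that the structure (6) causes no loss.

**Lemma 1.** *Let $\epsilon_k^0\ne0$ for all $k$.*

*(a) Every admissible response with $\epsilon_k(0)=\epsilon_k^0$ for all $k$ can be approximated arbitrarily well in $L_2$ by an uncoupled regulator.*

*(b) If $\mathcal G$ is strongly connected, any admissible responses for the $N$ experiments can be approximated arbitrarily well in $L_2$ by a single distributed regulator.*

*Proof.* Agent $k$ runs the filter
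$$\dot\chi_k=-\chi_k+(A_k+I)\epsilon_k+B_kv_k$$
and forms $r_{kk}=\epsilon_k-\chi_k$. By (4), $\dot r_{kk}=-r_{kk}$. Hence $r_{kk}(t)=e^{-t}\epsilon_k(0)$, whatever the inputs are.

For (b), choose for each $j$ a spanning tree rooted at $j$. Agent $k\neq j$, with parent $l$ in this tree, runs $\dot r_{kj}=-r_{kj}+r_{lj}$. Apply (5) with
$$\hat q_k=\sum_jQ_{kj}\,(\epsilon_j^0)^{\mathsf T}\hat r_{kj}/|\epsilon_j^0|^2 ,$$
where the $Q_{kj}$ are stable and strictly proper. This regulator has the form (6). The closed loop is a cascade of Hurwitz systems.

In experiment $j$ we get $\hat q_k=Q_{kj}/(s+1)^{h+1}$, where $h$ is the depth of $k$ in the $j$th tree. By Beurling's theorem these functions are dense in $\mathcal H_2$, and they can be chosen independently for each pair $(k,j)$. The response depends continuously on $q_k$, which proves (b). For (a), omit the relays and keep only $Q_{kk}$. ∎

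In experiment $j$, an uncoupled regulator leaves all agents $k\ne j$ at rest. If $\|o_j^*\|=1$ for all $j$, it therefore has $J_s\ge N-1$. By Lemma 1(a), uncoupled regulators approach $o_j^j=o_j^*$. In this limit,
$$N-1\le J_s\le N,\qquad J_d=N-J_s\le 1 . \tag{7}$$
This is the baseline against which cooperation will be measured.

**Lemma 2.** *Let Assumption 2 hold, $x_k(0)=0$ and $d=d^g+d_k^\ell$. The closure of the set of admissible errors $e_k$ is $\{e\in L_2:\hat e(z_k)=-d/z_k\}$. In particular, $\epsilon_k(0)\ne0$ if $d\neq0$.*

*Proof.* Equation (5) reads $u_k=-F_kx_k+g_kd+q_k$ for a constant $g_k$. Hence
$$\hat e_k=(G_kg_k-1)d/s+G_k\hat q_k,\qquad G_k=(C_k-D_kF_k)(sI-A_k+B_kF_k)^{-1}B_k+D_k .$$
Up to sign, $G_k$ is the determinant in Assumption 2 divided by a Hurwitz polynomial. So the first term equals $-d/z_k$ at $z_k$, and the closure of $G_k\mathcal H_2$ consists of the functions vanishing at $z_k$. If $\epsilon_k(0)=0$, then $e_k=0$ is admissible, which forces $d=0$. ∎

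### F. Approximation at the Zolotarev Points

**Lemma 3.** *(a) The all-pass $\Theta_m$ whose zeros are the Zolotarev points of order $m\ge1$ satisfies*
$$\max_{[a,b]}|\Theta_m|\le ce^{-\lambda m},\qquad \|(\Theta_m-1)/s\|^2\le\kappa\lambda m+c .$$

*(b) Let $f$ be analytic on $\mathbb C^+$, real on the real axis, and continuous up to the boundary, including $\infty$. Then $f(\psi(\theta))=\sum_{n\ge0}f_n\cos n\theta$, and*
$$c^{-1}\sum_nf_n^2e^{2\lambda n}\le\|f/(s+1)\|^2\le c\sum_nf_n^2e^{2\lambda n}.$$

*(c) If in addition $f_n=0$ for $n\ge N$, and $z_1,\dots,z_N$ are the Zolotarev points of order $N$, then*
$$\frac1N\sum_kf(z_k)^2=\frac1\pi\int_0^\pi f(\psi(\theta))^2d\theta=f_0^2+\frac12\sum_{n\ge1}f_n^2 .$$

*Proof.* (a) Define $g$ by $g(\psi(\theta))=\cos m\theta$. On the ellipse, $g$ is the $m$th Chebyshev polynomial. It has the same zeros as $\Theta_m$, and $|g|\ge\sinh m\lambda$ on the boundary. The maximum principle gives $|\Theta_m/g|\le1/\sinh m\lambda$. Since $|g|\le 1$ on $[a,b]$, the first bound follows.

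By (2), the second quantity is $m/\pi$ times a midpoint sum of the monotone function $2/\psi$ on $[0,\pi]$. It therefore differs by at most $2/a$ from
$$\frac m\pi\int_0^\pi\frac{2\,d\theta}{\psi(\theta)}=\frac{2m}{aK'}\int_0^{K'}\mathrm{dn}(u)\,du=\frac{\pi m}{aK'}=\kappa\lambda m .$$

(b) The function $f\circ\psi$ is even, periodic and analytic, so it has a cosine expansion. Under the Cayley transform, $d\omega/(1+\omega^2)$ is a multiple of arc length on the unit circle. The ellipse has an analytic boundary, so its conformal map onto the disc has a derivative that is bounded above and away from zero. On that boundary, $\sinh\lambda\le|\sin(\theta+i\lambda)|\le\cosh\lambda$. Thus $\|f/(s+1)\|^2$ is comparable to
$$\frac1{2\pi}\int_{-\pi}^{\pi}|f(\psi(\theta+i\lambda))|^2d\theta=f_0^2+\frac12\sum_{n\ge1}f_n^2\cosh2n\lambda .$$

(c) The $N$-point midpoint rule on $[0,\pi]$ is exact for $\cos n\theta$ with $0\le n<2N$. ∎

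## IV. Limits on the Transient Behavior: Global Signals

If all agents have the same zero $z$, then Lemma 2 and (2) give $J(\delta)\le2/z$ for every $\delta$. If the zeros differ, the step response of the average must nearly vanish at all of them. The following inequality converts this approximate vanishing into regulation energy. Its numerator will absorb the sampling error for finite $N$.

**Lemma 4.** *Let $T$ be a scalar stable transfer function with $T(0)=1$. Then*
$$\Big\|\frac{T-1}{s}\Big\|^2\ \ge\ \kappa\log\frac{1+\|T/(s+1)\|}{\big(\int_a^bT(z)^2dz\big)^{1/2}}-c .$$

*Proof.* Put $E=\|(T-1)/s\|^2$ and $X=\|T/(s+1)\|$. Let $h$ be the Poisson integral of $|T(i\omega)|^2$ on $\mathbb C^+$, and define
$$U=\tfrac12(h-1)-\log|T| .$$
This function is superharmonic. It is nonnegative because $h\ge|T|^2$ and $\frac12(t^2-1)\ge\log t$.

We first bound $U$ near the origin. Since $|T|^2-1=|T-1|^2+2\,\mathrm{Re}(T-1)$, we have for $x>0$
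$$h(x)-1=\frac x\pi\int_{\mathbb R}\frac{|T(i\omega)-1|^2}{x^2+\omega^2}\,d\omega+2(T(x)-1)\le2xE+2(T(x)-1).$$
As $T(x)=1+O(x)$, it follows that
$$U(x)\le xE+O(x^2)\qquad\text{as }x\downarrow0. \tag{8}$$

Next, we compare with the values of $U$ on $[a,b]$. The function $V=U\circ\psi$ is nonnegative, superharmonic and periodic. On the cylinder $0<\mathrm{Im}\,\theta<\lambda$, it dominates the harmonic function with boundary values $\min\{V,M\}$ on $\mathrm{Im}\,\theta=0$ and zero on $\mathrm{Im}\,\theta=\lambda$. Letting $M\to\infty$ gives, for $0<t<\lambda$,
$$V(it)\ge\frac1{2\pi}\int_{-\pi}^\pi V(\theta)P_t(\theta)\,d\theta, \tag{9}$$
with the Poisson kernel
$$P_t(\theta)=1-\frac t\lambda+2\sum_{n\ge1}\frac{\sinh n(\lambda-t)}{\sinh n\lambda}\cos n\theta\ \ge0 .$$
As $t\uparrow\lambda$, the quotient $P_t/(1-t/\lambda)$ converges uniformly to
$$P_*(\theta)=1+2\sum_{n\ge1}\frac{n\lambda}{\sinh n\lambda}\cos n\theta .$$
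Hence $d\nu=P_*\,d\theta/(2\pi)$ is a probability measure on $[-\pi,\pi]$ with bounded density. Divide (9) by $\psi(it)$ and let $t\uparrow\lambda$. By (3), (8) and Fatou's lemma,
$$E\ge\kappa\int V\,d\nu . \tag{10}$$

It remains to estimate the two parts of $V$. For $z\in[a,b]$ we have $z/(z^2+\omega^2)\ge c^{-1}/(1+\omega^2)$, so $h(z)\ge c^{-1}X^2$. Consequently,
$$\tfrac12(h(z)-1)\ge\log(1+X)-c .$$
Jensen's inequality gives
$$\int\log T(\psi)^2\,d\nu\le\log\int T(\psi)^2|\psi'|\,d\nu-\int\log|\psi'|\,d\nu\le\log\int_a^bT(z)^2dz+c .$$
Here we used that $\nu$ has bounded density, that $\psi$ is monotone on $[0,\pi]$, and that $\log|\psi'|$ is integrable because $\psi$ is analytic and not constant. Inserting both estimates into (10) completes the proof. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $c$, depending only on $a$ and $b$, such that the following statements hold for all $0<\delta\le1$.*

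*(i) Every group, of any size, satisfies*
$$J(\delta)\le\kappa\log(1/\delta)+c .$$

*(ii) If $z_1,\dots,z_N$ are the Zolotarev points of order $N$, then*
$$\big|\,J(\delta)-\kappa\min\{\log(1/\delta),\,\lambda N\}\,\big|\le c .$$

*(iii) Consider groups with $N\to\infty$ whose empirical zero distributions $\sigma_N$ converge weakly to a measure $\sigma$ with $d\sigma\ge\alpha\,dz$ on $[a,b]$, where $\alpha>0$. Then*
$$\liminf_{N\to\infty}J(\delta)\ge\kappa\log(\sqrt\alpha/\delta)-c .$$

*The value $J(\delta)$ does not change if only uncoupled regulators (6) are allowed.*

*Proof.* The constraint in Problem 1 is a strict inequality, and all quantities are continuous in $L_2$. We may therefore replace the admissible errors by their closure or by a dense subset. With Lemmas 1(a) and 2, this proves the last statement.

*Upper bounds.* For $m\ge1$, put
$$\hat y=\frac{\Theta_m-1}{s},\qquad \hat e_k=\hat y-\frac{2\Theta_m(z_k)}{s+z_k}.$$
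Then $\hat e_k(z_k)=-1/z_k$, so these errors are allowed by Lemma 2. By Lemma 3(a),
$$\|e_k-y\|=\sqrt{2/z_k}\,|\Theta_m(z_k)|\le c_0e^{-\lambda m}$$
for a constant $c_0=c_0(a,b)$. The average minimizes the sum of squared distances, so $\frac1N\sum_k\|e_k-\bar e\|^2\le c_0^2e^{-2\lambda m}$. Since $\sqrt m\,e^{-\lambda m}$ is bounded,
$$\|\bar e\|^2\le(\|y\|+c_0e^{-\lambda m})^2\le\kappa\lambda m+c .$$
The least $m\geq 1$ with $c_0e^{-\lambda m}<\delta$ gives (i). In case (ii), the choice $m=N$ makes all $e_k$ equal to $y$. This gives $J(\delta)\le\kappa\lambda N+c$ as well.

*Lower bounds.* By density, it suffices to consider responses (5) with rational $\hat q_k$. Then $T=1+s\hat{\bar e}$ is stable, $T(0)=1$, and $\|(T-1)/s\|=\|\bar e\|$. Lemma 2 gives $T(z_k)=z_k\big(\hat{\bar e}(z_k)-\hat e_k(z_k)\big)$. By (1), the constraint implies
$$\frac1N\sum_kT(z_k)^2\le\frac b2\,\delta^2 . \tag{11}$$

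For (ii), let $X=\|T/(s+1)\|$. Write $T=T_1+T_2$, where $T_1$ contains the terms $n<N$ of the cosine expansion. Lemma 3(b) and the Cauchy–Schwarz inequality give $|T_2|\le cXe^{-\lambda N}$ on $[a,b]$. By Lemma 3(c) and (11),
$$\Big(\frac1\pi\int_0^\pi T_1(\psi(\theta))^2d\theta\Big)^{1/2}=\Big(\frac1N\sum_kT_1(z_k)^2\Big)^{1/2}\le c\,(\delta+Xe^{-\lambda N}).$$
Since $\psi'$ is bounded on $[0,\pi]$, we obtain
$$\Big(\int_a^bT^2dz\Big)^{1/2}\le c\,(1+X)\max\{\delta,e^{-\lambda N}\}.$$
The factor $1+X$ cancels in Lemma 4, and the lower bound in (ii) follows.

For (iii), fix $\delta$ and choose for each $N$ a feasible rational response with $\|\bar e\|^2\le J(\delta)+1$. By (i), these norms are bounded. The corresponding functions $T$ are thus uniformly bounded and uniformly Lipschitz on $[a,b]$. Weak convergence is uniform on such families, so $\int T^2d\sigma_N-\int T^2d\sigma\to0$. With (11),
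$$\limsup_{N\to\infty}\ \alpha\int_a^bT^2dz\le b\delta^2/2 .$$
Lemma 4 now yields (iii). ∎

**Remark 1.** The slope $\kappa$ does not depend on the distribution $\sigma$. Part (iii) applies to equally spaced zeros, and almost surely to independent random zeros with a common density bounded below on $[a,b]$. The plateau $\kappa\lambda N$ in (ii) is, up to a constant, the value $\sum_k2/z_k$ that [8] gives for exact agreement.

**Example 1.** Perturb the input matrix of the double integrators in [1]:
$$\dot x_k=\begin{bmatrix}0&1\\0&0\end{bmatrix}x_k+\begin{bmatrix}-1/z_k\\1\end{bmatrix}u_k,\qquad e_k=\begin{bmatrix}1&0\end{bmatrix}x_k-d^g-d_k^\ell .$$
The transfer function is $(1-s/z_k)/s^2$. Here $e_k-\bar e$ is the first component of the state synchronization error of [1], so the lower bounds apply to that error as well.

If all $z_k=1$, arbitrarily accurate agreement costs at most $2$. If a large group has zeros spread evenly over $[0.9,1.1]$, then $\kappa\approx0.547$ and $\lambda\approx3.69$. Asymptotically, every further decimal digit of agreement adds $\kappa\log 10\approx1.26$ to the cost. A spread of only $\pm1\%$ still has $\kappa\approx0.33$.

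## V. Limits on the Transient Behavior: Local Signals

The coupling in [1] is meant to make the group follow a disturbed agent. The average must then move along $\phi_j$ in experiment $j$ without forcing the other agents into costly motions. This is expensive because the signals $\phi_1,\dots,\phi_N$ lie close to a space of small dimension. To quantify this, define
$$\lambda_{\mathcal R}=\sup_\Theta\ \frac1{\deg\Theta}\,\log\frac1{\max_{s\in\mathcal R}|\Theta(-s)|}\ \in(0,\infty],$$
where $\Theta$ ranges over the all-passes of positive degree. Lemma 3(a) shows that $\lambda_{[-b,-a]}\ge\lambda$.

**Lemma 5.** *Let Assumption 3 hold and $0<\mu<\lambda_{\mathcal R}$. For each integer $m\ge0$ there is a subspace $\mathcal K\subset L_2$ of dimension at most $pm$ such that*
$$\mathrm{dist}(\phi_k,\mathcal K)\le ce^{-\mu m}\qquad\text{for all }k,$$
*where $c$ depends only on $\mathcal R,n_0,\mu$. If $n_0=1$ and $\mathcal R=[-b,-a]$, the statement also holds for $\mu=\lambda$.*

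*Proof.* Choose an all-pass $\Theta$ of some degree $m_0$ with
$$\beta=\max_{s\in\mathcal R}|\Theta(-s)|<e^{-\mu m_0}.$$
Let $M_\Theta$ denote multiplication by $\Theta$, and put $h=\lfloor m/m_0\rfloor$. Let $\mathcal K$ be the orthogonal complement of the range of the isometry $M_\Theta^h$. Then $\dim\mathcal K\le pm$ and
$$\mathrm{dist}(\phi_k,\mathcal K)=\|(M_\Theta^*)^h\phi_k\| .$$

The span of $\phi_k$ and its derivatives has dimension at most $n_0$. On this span, the left shift by $\tau$ is $e^{\tau\partial}$, where $\partial=d/dt$ has its eigenvalues in $\mathcal R$. The operator $M_\Theta^*$ integrates the left shifts against the impulse response of $\Theta$. It thus leaves the span invariant and acts there as $\Theta(-\partial)$. This restriction is a contraction with spectral radius at most $\beta$.

Its complex Schur form is the sum of a diagonal matrix of norm at most $\beta$ and a strictly upper triangular matrix of norm at most $2$. Any product of these matrices with $n_0$ or more strictly triangular factors vanishes. Since $\|\phi_k\|\le1$,
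$$\|(M_\Theta^*)^h\phi_k\|\le\sum_{l=0}^{\min\{h,\,n_0-1\}}\binom hl2^l\beta^{h-l}\le ce^{-\mu m}.$$

In the special case, $\phi_k$ is a constant vector times $e^{-zt}$ for some $z\in[a,b]$, and $M_{\Theta_m}^*\phi_k=\Theta_m(z)\phi_k$. Take the orthogonal complement of the range of $M_{\Theta_m}$, with $\Theta_0=1$, and use Lemma 3(a). ∎

**Theorem 2.** *Let Assumptions 1 and 3 hold and $0<\mu<\lambda_{\mathcal R}$. All admissible responses for the $N$ experiments satisfy*
$$J_s\ \ge\ N-\frac{p}{2\mu}\log(1+J_d)-c , \tag{12}$$
*where $c$ depends only on $\mathcal R,n_0,p,\mu$. If $n_0=1$ and $\mathcal R=[-b,-a]$, then (12) also holds for $\mu=\lambda$.*

*Proof.* By minimality, $o_k^*$ is orthogonal to all admissible outputs of agent $k$ from the zero initial state. Since $\|o_k^*\|=1$, this gives $\langle o_k^j,o_k^*\rangle=I_{kj}$. Hence
$$\big\langle(e_k^j-\bar e^j,\,W_kv_k^j),\,o_k^*\big\rangle=I_{kj}-\langle\phi_k,\bar e^j\rangle .$$
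Let $\Phi,Y:\mathbb R^N\to L_2$ be the linear maps with columns $\phi_k$ and $\bar e^j$, respectively. The Cauchy–Schwarz inequality and the definition of $J_d$ give
$$J_s\ge\|I-\Phi^*Y\|_F^2,\qquad \|Y\|_F^2=J_d/N .$$

Take $\mathcal K$ from Lemma 5. Split $\Phi=\Phi_1+\Phi_2$ by projecting the columns onto $\mathcal K$ and $\mathcal K^\perp$. Then $\mathrm{rank}\,\Phi_1\le pm$ and $\|\Phi_2\|_F\le c\sqrt Ne^{-\mu m}$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\ker\Phi_1$. Since $P\Phi_1^*=0$,
$$J_s\ge\|P-P\Phi_2^*Y\|_F^2\ge\mathrm{tr}\,P-2\,\mathrm{tr}(P\Phi_2^*Y)\ge N-pm-2\|\Phi_2\|_F\|Y\|_F .$$
Therefore
$$J_s\ge N-pm-2ce^{-\mu m}\sqrt{J_d}.$$
The choice $m=\lceil\log(1+J_d)/(2\mu)\rceil$ proves (12). ∎

In view of (7), a drift that is polynomial in $N$ lowers the synchronization cost by a fraction of at most $O(\log N/N)$. The next result shows that neither the logarithm nor its coefficient can be improved in general.

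**Theorem 3.** *Let Assumptions 1 and 2 hold, let $z_1,\dots,z_N$ be the Zolotarev points of order $N$, and let $W_k=0$. Let experiment $j$ be the local reference step $d_j^\ell=-\sqrt{z_j/2}$ applied to the group at rest. Suppose that $\mathcal G$ is strongly connected. For $R\ge2$, let $J_s^*(R)$ be the infimum of $J_s$ over distributed regulators with $J_d\le R$. Then*
$$\Big|\,J_s^*(R)-\max\Big\{0,\ N-\frac{\log R}{2\lambda}\Big\}\Big|\le c ,$$
*where $c$ depends only on $a$ and $b$.*

*Proof.* By Lemma 2, the closure of the admissible errors is described by
$$\langle e_k^j,\phi_k\rangle=I_{kj},\qquad\phi_k(t)=\sqrt{2z_k}\,e^{-z_kt}. \tag{13}$$
These $\phi_k$ have unit norm and are the locally optimal errors. So Assumption 3 holds with $n_0=p=1$ and $\mathcal R=[-b,-a]$. The lower bound follows from Theorem 2 and $J_s\ge0$.

For the upper bound, let $0\le n<N$. Let $\mathcal P_n$ be the space of signals $y$ with $\hat y=f/(s+1)$, where $f\circ\psi$ is a real cosine polynomial of degree at most $n$. For such a signal,
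$$(\Phi^*y)_k=\frac{\sqrt{2z_k}}{z_k+1}\,f(z_k).$$
Parts (b) and (c) of Lemma 3 yield
$$N\|y\|^2\le ce^{2\lambda n}\,|\Phi^*y|^2,\qquad y\in\mathcal P_n .$$
In particular, $\Phi^*$ is injective on $\mathcal P_{N-1}$. The Gram–Schmidt procedure gives signals $y_n\in\mathcal P_n$ for which the vectors $w_n=\Phi^*y_n$ are orthonormal. They satisfy $N\|y_n\|^2\le ce^{2\lambda n}$.

Fix $0\le m\le N$ and define
$$P=\sum_{n<m}w_nw_n^{\mathsf T},\qquad y^j=\sum_{n<m}(w_n)_j\,y_n,\qquad e_k^j=y^j+(I-P)_{kj}\,\phi_k .$$
Since $\langle y^j,\phi_k\rangle=P_{kj}$, these errors satisfy (13). Their synchronization cost obeys
$$J_s\le\sum_{j,k}\|e_k^j-y^j\|^2=\|I-P\|_F^2=N-m .$$
For the drift, orthonormality of the $w_n$ and $\|\Phi\|_F^2=N$ give
$$N\sum_j\|y^j\|^2=N\sum_{n<m}\|y_n\|^2\le ce^{2\lambda m},\qquad N\sum_j\|\bar e^j-y^j\|^2=\frac{\|\Phi(I-P)\|_F^2}{N}\le1 .$$
Thus $J_d<c_1e^{2\lambda m}$ for a constant $c_1=c_1(a,b)$. By Lemma 1(b), distributed regulators approximate these responses arbitrarily well.

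If $R\ge c_1$, take $m=\min\{N,\lfloor\log(R/c_1)/(2\lambda)\rfloor\}$. If $2\le R<c_1$, use the uncoupled regulators in (7). ∎

**Remark 2.** The factor $p$ in (12) is also necessary. Take $p$ copies of the group in Theorem 3. Give the agents of copy $l$ the above dynamics in output channel $l$ and a direct feedthrough $e=v$ in the other channels. When copy $l$ is excited, it responds as in the proof, and all other agents follow its average. For the combined group of $N$ agents and $m\le N/p$, this gives $J_s\le N-pm$ and $J_d\le c_1p^2e^{2\lambda m}$.

**Remark 3.** Consider the mean field cost $J_s+wJ_d$ with $0<w\le1$. By (7), its infimum over uncoupled regulators lies in $[N-1,N]$. Insert $\log(1+J_d)\le\log(1/w)+\log(1+wJ_d)$ into (12). It follows that centralized control gains at most $\frac p{2\mu}\log(1/w)+O(1)$, uniformly in $N$. For the group in Theorem 3, the choice $R=2/w$ shows that the gain is
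$$\min\{N,\ \log(1/w)/(2\lambda)\}+O(1).$$
This describes the passage from a bounded loss of decentralization, of the kind found in [11], to a loss of order $N$.

**Example 2.** For the agents of Example 1 with Zolotarev points in $[0.9,1.1]$, we have $e^{2\lambda}\approx1600$. Asymptotically, each unit of synchronization cost that cooperation saves multiplies the necessary drift by this factor. Halving the uncoupled cost is possible, and it takes a drift of order $e^{\lambda N}$, where $e^\lambda\approx40$.

## VI. Conclusion

We have determined two exchange rates for transient synchronization. For single-input single-output agents whose unstable zeros fill an interval, agreement after a common step has a logarithmic price with slope $1/(aK)$. For local excitations of agents of bounded order with locally optimal poles in a compact set, the benefit of cooperation is at most logarithmic in the drift, and an explicit group attains this bound.

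These limits apply to every redesign of the coupling in [1]. They concern energies and are consistent with the decay rates proved there. The additive constants have not been optimized, so the bounds say little about very small groups. Disagreement is measured from the group average, as in [1]. Costs that involve only neighboring agents are not covered.

## References

[1] G. S. Seyboth, W. Ren, and F. Allgöwer, "Cooperative control of linear multi-agent systems via distributed output regulation and transient synchronization," arXiv:1406.0085, 2014.

[2] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[3] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "$H_2$ suboptimal output synchronization of heterogeneous multi-agent systems," arXiv:2006.09251, 2020.

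[5] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Edge-wise funnel output synchronization of heterogeneous agents with relative degree one," arXiv:2110.05330, 2021.

[6] A. Ardelean, G. Casadei, and P. Frasca, "Scalable practical synchronization of heterogeneous linear systems," arXiv:2611.12423, 2026.

[7] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] L. Qiu and E. J. Davison, "Performance limitations of non-minimum phase systems in the servomechanism problem," *Automatica*, vol. 29, 1993.

[9] J. Chen, L. Qiu, and O. Toker, "Limitations on maximal tracking accuracy," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[10] M. Huang, P. E. Caines, and R. P. Malhamé, "Social optima in mean field LQG control: Centralized and decentralized strategies," *IEEE Trans. Autom. Control*, vol. 57, 2012.

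[11] M. Huang and X. Yang, "Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control," arXiv:2012.15468, 2020.

[12] X. Feng, Y. Hu, and J. Huang, "A unified approach to linear-quadratic-Gaussian mean-field team: Homogeneity, heterogeneity and quasi-exchangeability," *Ann. Appl. Probab.*, vol. 33, 2023.

[13] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

[14] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," arXiv:1609.09494, 2016.

[15] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[16] Z. Nehari, *Conformal Mapping*. McGraw-Hill, 1952.
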